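\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\mathtt{regret}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Regret of Collaborative Filtering with\\ User and Item Types, up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online recommendation model of Bresler and Karzand. Users and items have hidden types, a random sign matrix records which types like which, and no user may receive the same item twice. The optimal regret in this model was known up to polylogarithmic factors. We determine it up to constant factors when the numbers of user types and item types are polynomial in the number $N$ of users. The result covers every time horizon $T$, except that we need $T\ge N^{\Omega(1)}$ when the number of item types is $N^{1\pm o(1)}$. In general, neither the earlier upper bounds nor the earlier lower bounds have the right order. With item structure only, the regret curve has up to four phases, one of which grows as $T^{1/3}$. The new phenomena come from the limit on how many items a single user can rate.
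\end{abstract}

\section{Introduction}

A recommendation system learns what its users like by making recommendations, and some of these will be disliked. Collaborative filtering (CF) reduces this cost by reusing feedback. User-user CF shares a rating among similar users, and item-item CF extends it to similar items. How many disliked recommendations are unavoidable when both are allowed?

Bresler and Karzand~\cite{BK} posed this question in a model with $N$ users, $K$ user types and $Q$ item types. Regret is the expected number of dislikes per user in $T$ time-steps. They showed that user-user CF is nearly optimal when only the users have structure, and that item-item CF is nearly optimal when only the items do. In the latter case their upper bound has order
\begin{equation}\label{e:old}
\log T+\sqrt{QT\log(NQ)/N}+T\log(NQ)/N,
\end{equation}
while their lower bound for intermediate horizons has order $\sqrt{QT/N}$. They placed the cold start time between $\widetilde\Omega(\sqrt Q/N)$ and $\widetilde O(Q/N)$. Karzand and Bresler~\cite{KB} later treated both kinds of structure together. For $N>20K\log^2K$, and under mild lower bounds on $K$ and $Q$, they found a function $\mathtt R$ such that the optimal regret lies between $c\,\mathtt R/\log(N\mathtt R)$ and $C\,\mathtt R\log^{3/2}(N\mathtt R)$. They also located a variant of the cold start time up to logarithmic factors. To our knowledge these are the best bounds for the model.

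We close the remaining gap when $K$ and $Q$ are polynomial in $N$, apart from the corner of short horizons described in Section~\ref{s:regime}. The logarithms turn out to depend on a resource that is invisible at coarser precision. An efficient algorithm serves only a few item types, so it must test many items in order to find enough of those types. The cheapest test asks the same few user types about every item, but they can rate only so many items. Once their capacity runs out, the test must be spread over more user types, and it becomes more expensive. We find the order of this tradeoff.

The lower bound needs two new arguments. The first shows that short tests with limited capacity cannot favor any large set of item types, even if the preference matrix is known. The second limits how much an algorithm can gain by serving types that happen to be overrepresented among the tested items.

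Several ingredients come from earlier work. From~\cite{BK} we take the partition of users by common ratings, the shared pool of liked items, the idea of serving a subset of the item types, and the use of matrix regularity to identify uncertain recommendations. Combining user and item clusters is the approach of~\cite{KB}. Our tests use the coalescing walks with which Benjamini, Schramm and Wilson~\cite{BSW} evaluate a Boolean function while rarely reading any given bit. We also use their observation that two runs of a query algorithm are independent until they read a common bit, and the inequality we derive from it is in the spirit of Shearer's lemma~\cite{CGFS}. Other models of online recommendation without repetition are analyzed in~\cite{ARYP,BCS,BSV,PSSJ}.

\subsection{Outline}
Section~\ref{s:model} defines the model and Section~\ref{s:results} states the results. Section~\ref{s:upper} gives the algorithm and its analysis, and Section~\ref{s:lower} proves the lower bound. The appendices contain standard probability estimates and the calculations behind the corollaries.

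\subsection{Notation}
We write $\log$ for the binary logarithm and set $L=\log N$. The constants $c,C$ and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameter $\eps$ of Section~\ref{s:regime}, and $N$ is sufficiently large in terms of $\eps$. We fix
\[
\eta=\eps/20,\qquad b=\lfloor\eta L\rfloor,\qquad r=\lceil C_0L\rceil ,
\]
where $C_0$ is a large constant. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $N^{-C}$, where $C$ can be made as large as needed by increasing $C_0$. An item is \emph{fresh} if it has never been used. Symbols introduced after Section~\ref{s:results} are local to their section or proof.

\section{Model}\label{s:model}

\subsection{Problem setup}
At each time $t=1,\dots,T$, every one of $N$ users receives an item from an infinite supply and reports a like or a dislike. A user never receives the same item twice. The algorithm knows the model parameters and $T$, sees the feedback from earlier time-steps, and may be randomized. Its regret is
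\[
\reg(T)=\tfrac1N\,\Ex[\text{number of dislikes up to time }T].
\]
Let $\reg^*(T)$ be the infimum over algorithms, and let
\[
\mathsf{coldstart}(\gamma)=\min\{T:\reg^*(T)\le\gamma T\}.
\]

\subsection{User preferences}
Each user $u$ has a uniformly random type $\tau_U(u)\in[K]$, and each item $i$ has a uniformly random type $\tau_I(i)\in[Q]$. (In~\cite{BK}, $K$ and $Q$ are called $q_U$ and $q_I$.) The matrix $\Xi\in\{\pm1\}^{K\times Q}$ has uniformly random entries. All these variables are independent and hidden. User $u$ likes item $i$ exactly when $\Xi_{\tau_U(u),\tau_I(i)}=+1$. We write $x_j$ for the $j$th column of $\Xi$. The users of one type form a \emph{group}.

\subsection{Regime of interest}\label{s:regime}
Fix $0<\eps<1$. We assume
\begin{equation}\label{e:ass}
N^\eps\le K\le N,\qquad N^\eps\le Q\le N^{1/\eps},\qquad \max\{T,\ Q/N,\ N/Q\}\ge N^\eps .
\end{equation}
For $K=N^\alpha$ and $Q=N^\beta$ with fixed $\alpha\in(0,1]$ and $\beta>0$, this allows every horizon if $\beta\ne1$, and every horizon $T\ge N^\eps$ if $\beta=1$. As in~\cite{BK}, the case $K=N$ is called \emph{item structure only}.

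\section{Main results}\label{s:results}

\subsection{The optimal regret}
For $\lambda,x>0$ let
\[
\kappa(\lambda,x)=\frac{x}{\log(2+x/\lambda)},\qquad \psi(\lambda,x)=\lambda+\kappa(\lambda,x),\qquad d=\psi(N/K,L).
\]
The function $\psi$ describes the largest of $2^x$ Poisson variables with mean $\lambda$. It is increasing in both arguments and homogeneous of degree one. The number $d$ is the order of the largest group size, and $L/\log(2+L)\le d\le N/K+L$. For $\ell>0$ define
\begin{gather*}
h(\ell)=\log(2+\ell/L),\qquad s(\ell)=\log(2+Q/\ell),\\
M(\ell)=\min\Big\{K\ell,\ \frac{K\ell}{h(\ell)}+\sqrt{K\ell\, dT\,s(\ell)}\Big\},\qquad
G(\ell)=\ell\,\Big[1+\psi\Big(\frac{M(\ell)}Q,\log d\Big)\Big].
\end{gather*}

To interpret these, suppose that the algorithm can afford about $K\ell$ dislikes in total. Then each group can try $\ell$ item types, and $M(\ell)$ is the number of items that can be tested for membership in those types. Testing by comparison with reference items costs $h(\ell)$ per item. The square root accounts for cheaper tests, which are limited by the capacity $dT$ of a group. Finally, $G(\ell)$ is the number of items in the best $\ell$ types that the algorithm can find.

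Since $M$ is increasing, there is a unique $\ell^*$ with $G(\ell^*)=T$. Moreover,
\begin{equation}\label{e:G}
G(a\ell)\ge aG(\ell)\ \text{ for }a\ge1,\qquad \ell^*\le\max\{Q,T/K\}.
\end{equation}
The second inequality holds because $M(\ell)\ge T$ whenever $K\ell\ge T$.

\begin{theorem}[Optimal regret]\label{t:main}
Under~\eqref{e:ass},
\[
\reg^*(T)\ \asymp\ \Phi:=\min\Big\{T,\ \log N,\ 1+\sqrt{\frac{QT}N}\Big\}+\frac{K\ell^*}{N}+\frac{T\log N}{N}.
\]
\end{theorem}

The two directions are Theorems~\ref{t:upper} and~\ref{t:lower}. The corollaries below make $\Phi$ explicit. They are derived in Appendix~\ref{s:eval}, and their constants depend on the stated exponents.

\subsection{Item structure only}

\begin{corollary}\label{c:item}
Let $K=N$ and $Q=\lceil N^\beta\rceil$ with $\beta>0$, $\beta\neq1$. Put $X=\sqrt{QT/N}$ and $T_0=QL(\log L)^2/N$. For every $T\ge1$,
\[
\reg^*(T)\asymp
\begin{cases}
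T\min\Big\{1,\dfrac{\log(2+T_0/T)}{\log L}\Big\}, & T\le T_0,\\[8pt]
1+X\sqrt{\log(2+X/L)}, & T_0<T\le NQ/L^5,\\[4pt]
\big(Q^2T/(NL)\big)^{1/3}, & NQ/L^5<T\le NQ/L^2,\\[4pt]
TL/N, & NQ/L^2<T.
\end{cases}
\]
In particular, for $\beta>1$, each sufficiently small fixed $\gamma>0$, and all large $N$,
\[
\frac QN(\log N)^{1-C\gamma}\le\mathsf{coldstart}(\gamma)\le\frac QN(\log N)^{1-c\gamma}.
\]
\end{corollary}

Thus the factor $\sqrt{\log N}$ in~\eqref{e:old} is necessary in the second phase once $X$ is polynomially large. It disappears when $X\le\log N$, and the regret is bounded when $QT\le N$.

\subsection{Both user and item structure}

\begin{corollary}\label{c:joint}
Let $K=\lceil N^\alpha\rceil$, $Q=\lceil N^\beta\rceil$ and $T=\lceil N^\tau\rceil$ with $0<\alpha<1$ and $\beta,\tau>0$. Then
$\reg^*(T)\asymp\min\{L,1+\sqrt{QT/N}\}+(F+TL)/N$, where
\[
F=\begin{cases}
KT, & \tau<\beta-\alpha,\\
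KT\,(\log L)/L, & \tau=\beta-\alpha,\\
\sqrt{KQTL}, & \beta-\alpha<\tau<\beta+3\alpha-2,\\
\sqrt{KQT}, & \text{otherwise.}
\end{cases}
\]
\end{corollary}

The hybrid regime of~\cite{KB} therefore splits in two. The part with the extra factor $\sqrt{\log N}$ occurs only for $\alpha>1/2$, when there are many more groups than users per group.

\section{Algorithm and analysis}\label{s:upper}

\subsection{Algorithm}
If $T>NQ$, we restart with fresh items every $NQ$ steps. This suffices because $\Phi\asymp TL/N$ for all $T\ge NQ$, by~\eqref{e:G}. So assume $T\le NQ$. Whenever a procedure agrees w.h.p.\ with an idealized one, we analyze the idealized procedure, which changes the total regret by $o(1)$. If an instruction cannot be followed, the algorithm recommends a fresh item.

Horizons with $QT\le NL^2$ are handled by the item-item algorithm of Lemma~\ref{l:short}. For longer horizons, fix a constant $A$ much larger than $C_0$ and set
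\[
\ell=\lceil A(\ell^*+NL/K)\rceil,\qquad M=M(\ell),\qquad\lambda=M/Q,\qquad\kappa=\kappa(\lambda,\log d).
\]
By~\eqref{e:G}, $1+\lambda+\kappa\ge AT/\ell$. Items are tested by a subroutine of the following kind.

\begin{definition}
An \emph{$(n,\mu)$-screen} has a preparatory phase and then processes a sequence of fresh items, accepting some of them. It satisfies the following w.h.p.
\begin{enumerate}
\item Given $\Xi$, the user types and the preparatory phase, items are accepted independently, with probability $a_j$ for an item of type $j$. We have $\sum_ja_j\le16n$, and $a_j\ge1/2$ on a set $S_0$ of $n$ types.
\item The accepted items are sorted into \emph{clusters}, one for each type.
\item For each $t\le T$, the first $\mu t$ items are processed by time $t+O(\ell)$.
\end{enumerate}
The screen uses only odd time-steps and makes $O(K\ell+TL)$ recommendations in expectation.
\end{definition}

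The algorithm \emph{promotes} some clusters, meaning that it offers them to all groups. There are three modes.
\begin{itemize}
\item \emph{User mode}, if $T\le A\ell$. There is no screen.
\item \emph{Bulk mode}, if $T>A\ell$ and $\lambda\ge AT/(3\ell)$. Let $n=\ell$ if $\ell\le Q/100$ and $n=Q$ otherwise. Let $\mu=\lceil32Q/n\rceil$ and $D=1$. A cluster is promoted once, for some $t\ge1$, it contains at least $t/n$ of the first $\mu t$ items.
\item \emph{Selective mode}, in the remaining case, where $\lambda<AT/(3\ell)\le\kappa$. Let $D=d^{\eps/4}$, $n=\lceil D\ell\rceil$ and $\mu=\lfloor M/T\rfloor$. For $t=\ell,2\ell,4\ell,\ldots\le T$, promote the $\ell_t=\lceil\ell\sqrt{t/T}\rceil$ largest clusters formed by the first $\mu t$ items.
\end{itemize}
Each group keeps a \emph{pool} of items that it is known to like. The algorithm runs as follows.
\begin{enumerate}
\item \emph{Partition.} Show the same $r$ fresh items to all users, and group the users by their answers.
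\item \emph{Screen.} At later odd times, make the recommendations requested by an $(n,\mu)$-screen.
\item \emph{Sample.} At later even times, each group takes the oldest promoted cluster that it has not yet sampled, if any. One member rates an item from it, unless the group's rating is already known. If the rating is a like, all present and future items of the cluster enter the pool.
\item \emph{Exploit or explore.} Every user not occupied by Steps 2 and 3 receives a pool item that it has not seen. If there is none, it \emph{explores} a fresh item, which enters the pool if liked.
\end{enumerate}

\begin{theorem}\label{t:upper}
Under~\eqref{e:ass}, this algorithm has $\reg(T)\lesssim\Phi$.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:upper}}
We use two lemmas that are proved in the next subsection.

\begin{lemma}\label{l:short}
If $QT\le NL^2$, there is an algorithm with $\reg(T)\lesssim1+\sqrt{QT/N}$.
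\end{lemma}

\begin{lemma}\label{l:screen}
In bulk mode and in selective mode, an $(n,\mu)$-screen exists. In selective mode, $\ell\ge N^\eta$.
\end{lemma}

Regret never exceeds $T$. By Lemma~\ref{l:short} we may therefore assume $QT>NL^2$ and $T>r$. The first term of $\Phi$ is then $L$, so it suffices to bound the expected number of dislikes by $O(K\ell+TL)$.

By Lemma~\ref{l:matrix}(a), two rows of $\Xi$ agree on at most $0.55Q$ columns. Hence Step~1 finds the true groups w.h.p., and it costs $Nr\le K\ell$. Step~2 costs $O(K\ell+TL)$. Step~3 costs at most $KJ$, where $J$ is the number of promoted clusters. Pool items are always liked.

Exploration limits itself, as in~\cite{BK}. Let $y_g(t)$ be the number of items that clusters have added to the pool of group $g$ before time $t$, and let $\Delta_g=\max_{t\le T}(t-y_g(t))_+$. At the last time $t$ when a member of $g$ explores, the pool has fewer than $t$ items. So $g$ has at most $\Delta_g+|g|$ liked explorations in total. Given $\Xi$, each exploration is liked with probability at least $1/3$. The expected number of disliked explorations is therefore at most $2\Ex\sum_g\Delta_g+2N$. It remains to show that
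\begin{equation}\label{e:goal}
\Ex J\lesssim\ell\qquad\text{and}\qquad\Ex\sum_g\Delta_g\lesssim K\ell+TL .
\end{equation}

\paragraph{Bulk mode.}
For i.i.d.\ nonnegative $Z_1,Z_2,\dots$, the maximal inequality for averages gives $\Pr[\sup_t t^{-1}\sum_{i\le t}Z_i\ge z]\le\Ex Z_1/z$. Thus type $j$ is promoted with probability at most $n\mu a_j/Q\le33a_j$, and $\Ex J\lesssim n\lesssim\ell$.

By Lemma~\ref{l:matrix}(b), all but $r$ groups like at least $n/4$ types of $S_0$. Fix such a group. Among the first $\mu t$ items, the number of accepted items of these types is binomial with mean at least $4t$. W.h.p.\ it is at least $2t$ for all $r\le t\le T$. At most $n\cdot t/n=t$ of these items lie in unpromoted clusters. So at least $t$ of them enter the pool by time $t+O(\ell)+2J$, and $\Delta_g\lesssim\ell+J$. The other groups contribute at most $rT$. This proves~\eqref{e:goal}.

\paragraph{Selective mode.}
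Here $J\le\sum_t\ell_t\lesssim\ell$. Fix one of the promotion indices $t$. For $j\in S_0$, the size of cluster $j$ after $\mu t$ items is binomial with mean at least $\lambda t/(4T)$. For $0<z\le1$ we have
\[
\kappa(z\lambda,x)\ge\frac{\kappa(\lambda,x)}{1+\log(1/z)}\ge\frac{\sqrt z}2\,\kappa(\lambda,x),
\]
so $\kappa(\lambda t/4T,\log d)\ge A\sqrt{tT}/(12\ell)$. Apply Lemma~\ref{l:tail}(b) with $c=\eps/24$. For $A$ large, the cluster has at least $8\sqrt{tT}/\ell$ items with probability at least $d^{-\eps/8}$. The expected number of such clusters is at least $\ell d^{\eps/8}\ge2\ell$. By negative association, w.h.p.\ there are at least $\ell\ge\ell_t$ of them.

Since $T/\ell\le\kappa\le L$, we have $\ell_t\ge\ell/\sqrt L\ge r$. By Lemma~\ref{l:matrix}(b), all but $r$ groups like at least a quarter of the $\ell_t$ promoted clusters. These groups have at least $2t$ pool items from clusters by time $t+C\ell$. For $t'\in[t+C\ell,2t+C\ell]$, the difference $t'-y_g(t')$ is thus at most $C\ell$ for these groups and at most $2t+C\ell$ for the others. These intervals cover all times from $(C+1)\ell$ to $T$. Hence $\sum_g\Delta_g\le(C+1)K\ell+r\sum_t2t$, which proves~\eqref{e:goal}. \qed

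\subsection{Lemmas used in the proof}
When users greatly outnumber item types, a test can be run by users selected for their tastes.

\begin{claim}\label{c:panel}
Suppose $Q\le N^{1-\eps/2}$ and $\mu\le33Q$. Designate $m\le2N^\eta$ fresh items as \emph{references}. There is a procedure that, w.h.p., finds for each of $\mu T$ fresh items all references of the same type. It uses only odd times, finishes the first $\mu t$ items by time $t+O(m+L)$, and makes $O(N+\mu T\,h(m))$ recommendations in expectation. It does not need to know the groups.
\end{claim}

\begin{proof}
Set aside $O(\mu L)$ disjoint panels of users, chosen by index. Each consists of $m+2$ subpanels of $\lceil N^{2\eta}\rceil$ users. All panelists rate all references, at cost $O(QLN^{4\eta})=o(N)$. Then $2\mu$ items are started at each odd time. They are assigned to panels in a fixed rotation, so that each item has a panel to itself for $r+2$ odd times. An item passes through three stages.
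\begin{enumerate}
\item It is rated by $\lceil2h(m)\rceil$ users of the first subpanel. The references that agree with it are split into as few batches of size at most $b$ as possible.
\item Each batch gets its own subpanel, and the batches are handled in parallel. Members who like the whole batch rate the item one after another, until one dislikes it or $r$ have liked it.
\item If some batch collects $r$ likes, then $r$ users of the last subpanel rate the item. It is matched to the references that they rate identically.
\end{enumerate}
Condition on a matrix satisfying Lemma~\ref{l:matrix}(a) and on the item types. The panelists' types are i.i.d. Each likes a given batch with probability at least $0.9N^{-\eta}$, so w.h.p.\ Stage~2 has enough members. An item of a reference type then reaches Stage~3, whose output is correct w.h.p. Such items occur with probability at most $m/Q$ and cost $O(mL)$, so they contribute $o(1)$ to the expected cost per item.

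For any other item, the expected number of references surviving Stage~1 is at most $m\,(0.55)^{2h(m)}\le L$. So there are $O(1)$ batches in expectation. A user who likes a whole batch likes the item with probability at most $1.1/1.8<0.62$. Thus each batch costs $O(1)$ in expectation, and Stage~3 is reached with probability at most $m\,(0.62)^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:short}]
By~\eqref{e:ass}, $Q\le N^{1-\eps/2}$. Let $k=\lceil\sqrt{QT/N}\rceil\le L+1$ and take $2r$ references. We build a stock of items of the same type for each of them.

First assign $\lceil2QL^3\rceil$ teams of $r$ users to each reference, all teams disjoint. A team rates its reference at time~1 and one fresh item at time~2, and the item is stocked if all answers agree. W.h.p.\ every stock is correct and has at least $L^3$ items. Next run Claim~\ref{c:panel} with $\mu=\lceil4Q/k\rceil$, at cost $O(N+QT/k)=O(Nk)$. By any time $t>L^3$ this adds to each stock a binomial number of items with mean at least $3t/k\ge L^2$. So w.h.p.\ every stock has at least $t/k$ items at every time $t\ge3$.

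A user who is not otherwise occupied takes an unseen item from the stock of a reference that it is known to like. If there is none, it tries the next reference in a fixed order. Once it likes references of $k$ distinct types, it never runs out. W.h.p.\ the references have at least $r$ distinct types, and every user likes at least $r/4\ge k$ of these. A user meets at most $k$ disliked types in expectation before its $k$th liked type. Repeated types among the references add $o(1)$. The regret is therefore $O(k)$.
\end{proof}

When no users are to spare, the queries must be spread evenly. We prepare two tools for this.

\paragraph{Scheduling.}
Suppose that i.i.d.\ jobs each query $L^{O(1)}$ distinct groups in succession, and that a job queries group $g$ with probability at most $|g|/(8\nu)$, where $\nu\gtrsim1$. Then w.h.p.\ the jobs can be run \emph{at rate $\nu$}: the first $\nu t$ of them finish by time $t+L^{O(1)}$, using only odd times. To see this, use rounds of $p=2\lceil L^2\rceil$ steps. In each round, start $\lceil\nu p\rceil$ jobs and advance every active job by one query. The number of queries to $g$ in a round is a sum of independent indicators with mean at most $p|g|/4$. W.h.p.\ it is at most the available $p|g|/2$.

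\paragraph{Coalescing walks.}
The following graph is from~\cite{BSW}. A \emph{strip} of width $w=2^a$ is a sequence of layers, each a copy of $\{\pm1\}^a$, with a different group placed at every node. An item at node $(v_1,\dots,v_a)$ is rated by that group, and the answer $y$ moves it to $(v_2,\dots,v_a,y)$ in the next layer. Suppose that the answers at the nodes are independent fair signs.
\begin{itemize}
\item[(W1)] A walk started at a uniform node of a layer is uniform in every later layer.
\item[(W2)] Two walks that use the same signs and start from given nodes of one layer have merged after $4wj$ moves, except with probability $2^{-j}$.
\end{itemize}
The first is immediate. For the second, the walks read independent signs until they merge, and $a$ consecutive agreements force them to merge. The expected wait for such a run is $2w-2$. Now apply Markov's inequality $j$ times.

\begin{proof}[Proof of Lemma~\ref{l:screen}]
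Write $h=h(\ell)$ and $s=s(\ell)$. Since $\ell<T\le NQ$, we have $h\lesssim L$. In selective mode, $\lambda<\kappa\le L$ gives
\begin{equation}\label{e:sel}
T\le\ell L,\qquad Q=M/\lambda\gtrsim K\ell/L^2,\qquad M/T\gtrsim K/L^2,\qquad D\le K^{1/4}.
\end{equation}
In both modes it follows that $\mu n/Q\le AD$ and $TDL\lesssim K\ell+TL$. Unless $n=Q$, it also follows that
\[
\mu T\le M,\qquad n\le Q/100,\qquad\log(Q/n)\gtrsim s .
\]

\paragraph{Case 1: $\ell<N^\eta$.}
Then $d\le2N^\eta$ and $N\le K\ell\le N^{1+\eta}$. In selective mode, $\kappa\ge1$ would give $\lambda\ge1/d$, and hence $Q\le2N^{1+2\eta}$. Together with~\eqref{e:sel}, this contradicts~\eqref{e:ass}. So we are in bulk mode, with $n=\ell$ and $QT\le K\ell^2\le N^{1+2\eta}$. Now~\eqref{e:ass} gives $Q\le N^{1-\eps/2}$. Also $dTs/(K\ell)\le d\ell s/Q\le h^{-2}$, so $\mu T\le M\le2K\ell/h$. Apply Claim~\ref{c:panel} with $2\ell$ references and accept the matched items. By Lemma~\ref{l:groups}(d), this is a screen.

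\medskip
In the remaining cases $\ell\ge N^\eta$, so delays of $L^{O(1)}$ are harmless. We form clusters by showing each accepted item to $r$ reserved groups of size $\gtrsim d$, which exist by Lemma~\ref{l:groups}(c). W.h.p.\ their answers distinguish all $Q$ types. Each of these groups is queried with probability at most $16n/Q\le16AD/\mu=o(d/\mu)$. So clustering can run at rate $\mu$, and it costs $O(TDL)$. If $n=Q$, we accept every item and are done. Otherwise we use one of two tests.

\paragraph{Case 2: $M>2K\ell/h$.}
Here $M^2\le4K\ell\,dTs$. Let $k=\lfloor\log(Q/4n)\rfloor\gtrsim s$. Let $w\ge1$ be the least power of two with $w\ge C\mu/(dk)$, for a large constant $C$. Then
\[
w\lesssim1+M/(dTs)\lesssim K\ell/M\lesssim L .
\]
Build $k$ disjoint strips of width $w$, each with $4w(k+2)+1$ layers, from $O(L^4)$ groups of size $\gtrsim d$. An item visits the strips in cyclic order, beginning at a random one. In the $j$th strip visited, it starts at a uniform node $4w(j+2)$ moves before the last layer. It is rejected if the answer in the last layer is $-1$, and accepted if it passes all $k$ strips.

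Consider first an item whose column $x$ is uniform in $\{\pm1\}^K$. It reaches the $j$th strip with probability $2^{1-j}$. So its expected cost is $O(w)$, and by (W1) it queries any given node with probability at most $2/(kw)$. Its acceptance probability $a(x)$ has mean $2^{-k}\in[4n/Q,8n/Q]$.

In each strip, define a base walk from a fixed node of the first layer. Let $E$ be the event that all base walks end with answer $+1$, so that $\Pr[E]=2^{-k}$. By (W2), the item's $k$ walks all merge with the base walks with probability at least $3/4$. This event does not depend on the last layers and is independent of $E$. Thus $\Ex[a(x)\mid E]\ge3/4$, and so $\Pr[a(x)\ge1/2]\ge2^{-k-1}\ge2n/Q$.

The $Q$ columns of $\Xi$ are independent copies of $x$. By Chernoff bounds, w.h.p.\ at least $n$ of them have $a(x_j)\ge1/2$, we have $\sum_ja(x_j)\le16n$, and a fresh item queries each node with probability at most $4/(kw)$. By the choice of $w$, the test runs at rate $\mu$. Its expected cost is $O(Mw)=O(K\ell)$.

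\paragraph{Case 3: $M\le2K\ell/h$.}
Here $\mu\le4K\ell/(\eta TL)$. Let $w$ be the largest power of two not exceeding $\min\{D,L\}$, so that $D/w\le4N/K$. Let $z=8w+r$ and $P=\lfloor K/(20Dz)\rfloor$. Build $P$ disjoint strips of width $w$ and length $z$ from groups of size at least $N/(2K)$, using Lemma~\ref{l:groups}(b).

In the preparatory phase, each of $8n$ references walks through every strip from an independent uniform start. After that, each fresh item walks through one random strip from a uniform start. It is accepted if its nodes and answers in the last $r$ layers coincide with those of some reference. The total cost is at most $8nPz+Mz\lesssim K\ell$.

By a union bound over pairs of types and starting nodes, w.h.p.\ only types of references can be accepted. Thus $\sum_ja_j\le8n$. W.h.p.\ the references have at least $4n$ distinct types, and we choose one reference of each. Consider the probability that a fresh item of the same type merges with this reference within $8w$ moves, as a function of the reference's column and starting nodes. By (W2) it has mean at least $3/4$, so it is at least $1/2$ with probability at least $1/2$. These events are independent across the chosen references. Hence w.h.p.\ $a_j\ge1/2$ for at least $n$ types.

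By (W1) and a Chernoff bound over the columns, w.h.p.\ an item of random type that walks through a given strip visits each of its nodes with probability at most $2/w$. The references can therefore run at rate $wN/(32K)$ in all strips simultaneously, which takes time $O(\ell)$. A fresh item visits a given node with probability at most $2/(Pw)$, and
\[
\frac{2\mu}{Pw}\le C\,\frac{\ell}{T}\cdot\frac Dw\le\frac{4C}{A}\cdot\frac NK,
\]
where $C$ does not depend on $A$. For $A$ large, the test runs at rate $\mu$.
\end{proof}

\section{Lower bound}\label{s:lower}

\begin{theorem}\label{t:lower}
Under~\eqref{e:ass}, every algorithm has $\reg(T)\gtrsim\Phi$.
\end{theorem}

\subsection{Proof strategy}
The main task is the term $K\ell^*/N$. If the total regret is a small multiple of $K\ell$, then some group receives about $T$ items that come from only $\ell$ types and have already been rated by many other groups. There are two ways to produce such items.
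\begin{itemize}
\item The algorithm may abandon items whose first few ratings look unpromising. Lemma~\ref{l:sieve} shows that, up to a certain depth, this favors no set of $\ell$ types by more than a constant factor.
\item The algorithm may choose the types after seeing which are most frequent. Lemma~\ref{l:count} shows that it effectively chooses among only $\ell d^{O(1)}$ candidates.
\end{itemize}

\subsection{Proof of Theorem~\ref{t:lower}}
By fixing its randomness, we may assume that the algorithm is deterministic. We order the recommendations within a time-step by user and reveal the answers one at a time. Let $\rho=\reg(T)$, which is at least $1/2$.

A \emph{query} is the first recommendation of an item to a given group. It is \emph{early} if it is among the first $b$ queries of that item. Let $W$ be the number of early queries, $V$ the number of distinct entries of $\Xi$ that are read, and $\gamma_u$ the number of item types that user $u$ receives. Let $\mathcal G$ be the event that $\Xi$ is regular in the sense of Lemma~\ref{l:matrix}(a). The next lemma restates observations from~\cite{BK}.

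\begin{lemma}\label{l:bad}
We have $\Ex[W\ind_{\mathcal G}]\le2.5N\rho$, $\ \Ex[\sum_u\min\{\gamma_u,b\}\ind_{\mathcal G}]\le2.5N\rho$, and $\Ex V\le2N\rho$.
\end{lemma}

\begin{proof}
Given $\Xi$, the user types and the past, the type of an item is uniform among the columns consistent with its ratings. On $\mathcal G$, an early query is therefore disliked with probability at least $0.9/2.2>0.4$. The second bound follows in the same way, by conditioning on the item types and considering the first $b$ new types shown to a user. For the third, given all types and the past, an unread entry is a fair sign.
\end{proof}

\paragraph{The third term of $\Phi$.}
W.h.p.\ at least $K/10$ groups are nonempty, and each makes at least $T$ queries. At least a fraction $b/K$ of the queries of any item are early. So $W\ge Tb/10$, and $N\rho\gtrsim TL$.

\paragraph{The first term of $\Phi$.}
We may assume $25\rho<b$. With probability at least $0.8-o(1)$, some user has $\gamma_u\le25\rho$, and at most $W\le25N\rho$ items are used. In order of first use, items have i.i.d.\ types. By Lemma~\ref{l:tail}(a), w.h.p.\ every type occurs $O(\psi(N\rho/Q,L))$ times among the first $25N\rho$ items. Hence
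\[
T\lesssim\rho\,\psi(N\rho/Q,L).
\]
If $Q\ge N^{1+\eps}$, then $\psi(N\rho/Q,L)=O(1)$ and $\rho\gtrsim T$. If $T\ge N^\eps$, then $T\lesssim N\rho^2/Q+L^2$ gives $\rho\gtrsim\sqrt{QT/N}$. In the only other case allowed by~\eqref{e:ass}, we have $QT\le N$, and $\rho\ge1/2$ suffices.

\paragraph{The second term of $\Phi$.}
Let $\ell=\lceil2000N\rho/K\rceil$, so that $K\ell\lesssim N\rho$. If $\ell>Q$, then~\eqref{e:G} gives $K\ell^*\le K\ell+T\lesssim N\rho$. So assume $\ell\le Q$. Let $m$ be the largest integer in $[1,b]$ with
\begin{equation}\label{e:m}
4m2^m\ln(2K)\le\ell\qquad\text{and}\qquad m^2dT\,s(\ell)\le K\ell,
\end{equation}
and let $m=1$ if there is none. Either $m=b$ or $m+1$ violates~\eqref{e:m}. Therefore $m\gtrsim\min\{h(\ell),\sqrt{K\ell/(dTs(\ell))}\}$, and
\[
\lambda:=\frac{K\ell}{mQ}\lesssim\frac{M(\ell)}Q .
\]

Stop the process if it reaches $K\ell$ early queries. Call an item \emph{heavy} once its $m$th query has been answered. There are at most $K\ell/m$ heavy items. Let $H$ be the maximum, over groups $g$ and sets $S$ of $\ell$ item types, of the number of heavy items that have type in $S$ and were queried by $g$. In the next lemma and its proof, the user types are fixed and satisfy Lemma~\ref{l:groups}(a). Each group then makes at most $B=CdT$ queries.

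\begin{lemma}\label{l:count}
\begin{enumerate}
\item[(i)] With probability at least $1/2$, $H\lesssim\ell\,[1+\psi(\lambda,L)]$.
\item[(ii)] If $\lambda\le L$, $d\le N^\eta$ and $T\lesssim\ell L$, then with probability at least $1/2$, $H\lesssim\ell\,[1+\psi(\lambda,\log d)]$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{l:bad}, with probability at least $0.9$ we have $W,V\le K\ell/30$ and at least $K/10$ nonempty groups. In that event the process is not stopped, and some nonempty group makes at most $\ell$ early queries and reads at most $\ell$ entries. This gives $H\ge T-\ell$.

Part (i) now yields $T\lesssim\ell\,[1+\psi(\lambda,L)]$. If $\lambda>L$ or $d>N^\eta$, then $\psi(\lambda,L)\lesssim\psi(\lambda,\log d)$. Otherwise $T\lesssim\ell L$ and part (ii) applies. In every case $T\le CG(\ell)\le G(C\ell)$. Hence $K\ell^*\le CK\ell\lesssim N\rho$. \qed

\subsection{Proofs of lemmas}
Let $\sigma_i$ be the partial column recorded by the first $m$ queries of item $i$. Define the \emph{intensity} of type $j$ by
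\[
\Lambda_j=\frac{2^m}Q\,\big|\{i\text{ heavy}: x_j\text{ agrees with }\sigma_i\}\big| .
\]

\begin{lemma}\label{l:sieve}
There is a constant $C_1$ such that, with probability at least $0.9$, the event $\mathcal G$ holds and $\sum_{j\in S}\Lambda_j\le C_1\ell\lambda$ for every set $S$ of $\ell$ item types.
\end{lemma}

\begin{proof}
If $m=1$, then $\Lambda_j\le2\lambda$ for all $j$. So assume~\eqref{e:m}. Let $\bar s=\ln(eQ/\ell)\le2s(\ell)$. There are at most $e^{\ell\bar s}$ sets $S$.

By a \emph{tree} we mean a decision tree of depth at most $m$ on $\{\pm1\}^K$ that never repeats a coordinate. There are at most $(2K)^{2^m}$ trees. Let $|t(x)|$ be the number of coordinates that tree $t$ reads on input $x$. The subscript $U$ will mean that $x$ is uniform on the cube, and the subscript $S$ that $x=x_j$ for a uniform $j\in S$.

\paragraph{Step 1: many runs on one input.}
Let $\pi$ be a distribution on trees that read at least one coordinate. Put
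\[
c_\pi=\Ex_\pi\Ex_U|t|\ge1,\qquad\delta=\max_k\Ex_\pi\Pr_U[t\text{ reads }k],\qquad n=\lceil1/(4m\delta)\rceil .
\]
Draw $t_1,\dots,t_n$ independently from $\pi$ and run them on one uniform $x$. Let $y_a=|t_a(x)|/m\in[0,1]$. The runs before the $a$th have read at most $m\sum_{a'<a}y_{a'}$ coordinates. Resampling these coordinates gives a uniform input independent of the past. The run of $t_a$ on this new input equals its run on $x$ unless it reads a resampled coordinate. Therefore
\[
e_a:=\Ex[y_a\mid\text{earlier runs}]\le c_\pi/m+\delta m\sum_{a'<a}y_{a'},
\]
and so $\sum_ae_a\le nc_\pi/m+\frac14\sum_ay_a$. Since $e^y\le1+2y$ on $[0,1]$, we have $\Ex\exp(\sum_a(y_a-2e_a))\le1$. With $Y_{\mathbf t}(x)=\frac12\sum_ay_a$, this gives
\begin{equation}\label{e:mgf}
\Ex_{\mathbf t}\Ex_Ue^{Y_{\mathbf t}}\le e^{2nc_\pi/m}.
\end{equation}

\paragraph{Step 2: passing to sets of columns.}
For a fixed set $S$ and a fixed list $\mathbf t$ of $n$ trees, the variables $Y_{\mathbf t}(x_j)$, $j\in S$, are i.i.d. By Markov's inequality, the bound
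\[
\ell\,\Ex_SY_{\mathbf t}\le\ell\ln\Ex_Ue^{Y_{\mathbf t}}+\ell\bar s+2n2^m\ln(2K)
\]
fails with probability at most $e^{-\ell\bar s}(2K)^{-2n2^m}$. So with probability $1-o(1)$ it holds for all $S$, all $n\ge1$ and all lists simultaneously. Fix a regular $\Xi$ with this property. Average the bound over $\mathbf t\sim\pi^n$, and use Jensen's inequality, \eqref{e:mgf} and~\eqref{e:m}. For every $S$ and $\pi$ we obtain
\[
\Ex_\pi\Ex_S|t|\le4c_\pi+\frac{2m\bar s}n+\frac{4m2^m\ln(2K)}\ell\le5c_\pi+8m^2\bar s\,\delta .
\]
By the minimax theorem for finite games, each $S$ has a probability vector $(w_k)_{k\in[K]}$ such that every tree satisfies
\begin{equation}\label{e:dual}
\Ex_S|t|\le\Ex_U\sum_{k\text{ read by }t}(5+8m^2\bar s\,w_k).
\end{equation}

\paragraph{Step 3: a potential for the algorithm.}
Fix $S$. Consider a game on one uniformly chosen column of $\Xi$. Reading coordinate $k$ costs $p_k=\frac2m(5+8m^2\bar s\,w_k)$. The player may stop at any time. On reaching a partial column $\sigma$ of size $m$, the game ends with reward $2^m\Pr_S[x\text{ agrees with }\sigma]$. By regularity, the expected reward of a tree is at most
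\[
1.1\,\Pr_S[|t|=m]\le\frac{1.1}m\,\Ex_S|t|.
\]
By regularity and~\eqref{e:dual}, its expected cost is at least $\frac{1.8}m\Ex_S|t|$. Let $v(\sigma)\in[0,2^m]$ be the optimal expected net gain from position $\sigma$. We have shown that $v(\emptyset)=0$. Also, reading coordinate $k$ raises $v$ by at most $p_k$ in expectation.

Now charge the algorithm $p_k$ whenever group $k$ makes one of the first $m$ queries of an item, and let $\Pi$ be the total charge. By~\eqref{e:m},
\[
\Pi\le\tfrac2m(5K\ell+8m^2\bar sB)\lesssim K\ell/m .
\]
Given the past, an item's column is uniform among those consistent with its ratings. Hence
$e^{-2^{-m}\Pi}\prod_i(1+2^{-m}v(\sigma_i))$
is a supermartingale that starts at $1$. Use $1+z\ge e^{z/2}$ on $[0,1]$, Markov's inequality, and a union bound over $S$. With probability at least $1-e^{-3}$, every $S$ satisfies
\[
\frac Q\ell\sum_{j\in S}\Lambda_j=\sum_{i\text{ heavy}}v(\sigma_i)\le2\Pi+2^{m+1}(\ell\bar s+3)\lesssim\frac{K\ell}m .
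\]
The last step uses $2^m\le N^\eta$ and $K\ge N^\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
We introduce an observer who sees the feedback and some extra information. The algorithm is unchanged. The observer knows the columns of a growing set $\mathcal D$ of \emph{open} types, and the other types are \emph{closed}. An item is \emph{identified} once the observer has been told its type. When an unidentified item becomes heavy, the observer first sees its $m$th answer, and the item is then identified if its type $j$ is open. We call this an \emph{arrival} at $j$. We will arrange the following.
\begin{itemize}
\item[(O1)] Just after such an $m$th answer, the conditional probability of an arrival at an open type $j$ is at most twice the increment of $\Lambda_j$.
\item[(O2)] When a type opens, at most two items, its \emph{triggers}, are identified along with its other heavy items. Given the past and the opening, the number of the latter is stochastically dominated by a binomial variable of mean at most $2\lambda$.
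\item[(O3)] No group has queried two items of the same closed type.
\end{itemize}

\paragraph{The observer for part (i).}
All types are open from the start. On $\mathcal G$, at least $0.9Q2^{-m}$ columns agree with $\sigma_i$, which gives (O1). The other two properties are vacuous.

\paragraph{The observer for part (ii).}
The hypotheses give $Q\ge K\ell/L^2\ge N\ell/(dL^2)$ and $B\lesssim d\ell L$. Hence $q:=\lfloor Q/(4B)\rfloor>m$. All types start closed. Suppose that group $g$ queries an item $i$ of closed type $j$. Before the answer is revealed, $j$ opens in either of two cases.
\begin{enumerate}
\item[(a)] This is the $q$th query of $i$. The trigger is $i$.
\item[(b)] Case (a) does not hold, and $g$ has already queried another item $i'$ of type $j$. The triggers are $i$ and $i'$.
\end{enumerate}
This ensures (O3). Stop the process if $|\mathcal D|$ reaches $\lfloor Q/4\rfloor$.

Let $q_i$ be the number of answered queries of item $i$. By (O3), the answers for items of closed types come from distinct entries of unrevealed columns. So the likelihood of the observer's history, given the item types, is either zero or
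\[
2^{-K|\mathcal D|}\prod_{i:\ \tau_I(i)\text{ closed}}2^{-q_i}.
\]
Fix an unidentified item $i$ and condition also on the types of all other items. Since $q_i<q$, at most $qB\le Q/4$ other items share a querying group with $i$. So at least $Q/2$ closed types are not used by any of these items. Changing the type of $i$ to one of those types keeps the likelihood positive, because it alters no opening and no identification. It follows that
\begin{equation}\label{e:post}
\Pr[\tau_I(i)=j\mid\text{history, other types}]\le
\begin{cases}
2/Q, & j\text{ closed},\\
(2/Q)\,2^{q_i}\,\ind[x_j\text{ agrees with the ratings of }i], & j\text{ open}.
\end{cases}
\end{equation}
The second line gives (O1). The first gives (O2), since it holds whatever the types of the other items are.

By~\eqref{e:post}, a query opens a type through case (b) with probability at most $2B/Q$. Case (a) occurs at most $NT/q$ times. Therefore
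\[
\Ex|\mathcal D|\le10NTB/Q\lesssim\ell d^2L^4 .
\]
This is $o(Q)$, so the extra stopping rule applies with probability $o(1)$. It is also at most $\ell d^7$, since $d\ge L/\log(2+L)$.

\paragraph{Counting heavy items.}
Let $x=L$ in part (i) and $x=\log d$ in part (ii). In both parts $\Ex|\mathcal D|\le\ell e^{Cx}$. For an open type $j$, let $X_j$ count the heavy items other than triggers found at its opening, together with the arrivals after which $\Lambda_j\le C_1\lambda$ still holds. Let $Y$ count all other arrivals, over all types. In part (i), set these variables to zero outside $\mathcal G$.

By (O1) and (O2), for $\theta\ge0$,
\[
\Ex[e^{\theta X_j}\mid j\text{ opens}]\le\exp\big((2+2C_1)\lambda(e^\theta-1)\big).
\]
Lemma~\ref{l:tail}(a) then gives $k_0\lesssim\psi(\lambda,x)$ with $\Ex\sum_{j\in\mathcal D}(X_j-k_0)_+\le\ell$. This sum exceeds $10\ell$ with probability at most $0.1$.

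On the event of Lemma~\ref{l:sieve}, fewer than $\ell$ types have $\Lambda_j>C_1\lambda$, so their intensities sum to at most $C_1\ell\lambda$. By (O1), the conditional probabilities of the increments of $Y$ then sum to at most $2C_1\ell\lambda$. Stop counting just before this sum would exceed that value, and apply Markov's inequality. The probability that the event of Lemma~\ref{l:sieve} holds and $Y>20C_1\ell\lambda$ is at most $0.1$.

Every heavy item of an open type $j$ is a trigger or is counted by $X_j$ or $Y$. By (O3), a closed type contributes at most one item for a given group. So with probability at least $0.7-o(1)$,
\[
H\le\ell(k_0+2)+10\ell+20C_1\ell\lambda\lesssim\ell\,[1+\psi(\lambda,x)].\qedhere
\]
\end{proof}

\section{Discussion}
We have determined the order of the optimal regret under~\eqref{e:ass}. Beyond the costs of learning user types, item types and entries of the preference matrix, it is governed by how cheaply unwanted items can be rejected when every user's capacity is limited.

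Two ranges of parameters remain open at this precision. The first is $Q=N^{1\pm o(1)}$ with $T=N^{o(1)}$. The spare users of Claim~\ref{c:panel} are not available there, and we do not claim that the formula holds. The second is when $K$ or $Q$ is not polynomial in $N$, where~\cite{BK,KB} give bounds up to logarithmic factors. We have also assumed noiseless feedback and a known horizon. It would be useful to know whether a single algorithm attains $\Phi$ at all horizons.

\appendix

\section{Concentration lemmas}\label{s:conc}
We use Chernoff bounds for sums of independent $[0,1]$-valued variables. They also hold for the number of bins whose load reaches a threshold when balls are thrown independently, because the loads are negatively associated~\cite{DR}.

\begin{lemma}\label{l:tail}
Let $\lambda,x>0$.
\begin{enumerate}
\item[(a)] Suppose $\Ex e^{\theta Z}\le\exp(a\lambda(e^\theta-1))$ for all $\theta\ge0$, and let $k=2(a+a')\psi(\lambda,x)$ with $a,a'>0$. Then $\Pr[Z\ge k]$ and $\Ex(Z-k)_+$ are at most $e^{-a'x}$.
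\item[(b)] If $Z$ is binomial with mean $\lambda$ and at least $x$ trials, and $0<c\le1$, then $\Pr[Z\ge\lfloor c\,\kappa(\lambda,x)\rfloor]\ge2^{-3cx}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $e^\theta=2+x/\lambda$. Then $\theta\psi(\lambda,x)\ge(\lambda+x)\ln2$. Both quantities are at most $\Ex e^{\theta(Z-k)}\le e^{a(\lambda+x)-\theta k}\le e^{-a'x}$.

(b) Let $k=\lfloor c\,\kappa(\lambda,x)\rfloor$, and assume $k\ge1$. Split the trials into $k$ nearly equal parts. Each part contains a success with probability at least $1-e^{-\lambda/2k}\ge\frac14\min\{1,\lambda/k\}\ge(2+x/\lambda)^{-3}$. Multiply over the parts.
\end{proof}

\begin{lemma}\label{l:matrix}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\Xi$ is \emph{regular}: on any $k\le b+1$ rows, each sign pattern appears in a fraction between $0.9\cdot2^{-k}$ and $1.1\cdot2^{-k}$ of the columns, and the same holds for $\Xi^\top$.
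\item[(b)] For every set $S$ of at least $r$ columns, fewer than $r$ rows have less than $|S|/4$ positive entries in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) there are $e^{O(L^2)}$ conditions, each failing with probability at most $2\exp(-cN^{\eps-\eta})$. By Hoeffding's inequality, (b) fails with probability at most $\sum_{n\ge r}Q^nK^re^{-nr/8}$.
\end{proof}

\begin{lemma}\label{l:groups}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every group has $O(d)$ users.
\item[(b)] At least $K/10$ groups have at least $N/(2K)$ users.
\item[(c)] At least $\sqrt K/2$ groups have at least $cd$ users.
\item[(d)] A given collection of $m$ fresh items, with $r\le m\le Q/12$, has at least $m/2$ distinct types.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{l:tail}(a). By the Paley--Zygmund inequality, a group has at least $N/(2K)$ users with probability at least $1/8$, which gives (b). If $N/K\ge d/2$, then (c) follows from (b). Otherwise Lemma~\ref{l:tail}(b), with $x=L$ and $c=\eps/6$, shows that a group has at least $\lfloor\eps d/12\rfloor$ users with probability at least $K^{-1/2}$. Part (d) fails with probability at most $2^m12^{-m/2}$.
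\end{proof}

\section{Proofs of the corollaries}\label{s:eval}
By~\eqref{e:G}, any $\ell$ with $G(\ell)\asymp T$ satisfies $\ell\asymp\ell^*$. Below, $h$, $s$ and $M$ are evaluated at the chosen $\ell$, and $\lambda=M/Q$.

\begin{proof}[Proof of Corollary~\ref{c:item}]
Here $d\asymp L/\log L$.

\emph{First phase.} This occurs only for $\beta>1$. If $T\le Q/(NL)$, take $\ell=T$. Then $\lambda\le1/L$ and $G(\ell)\asymp T$. Otherwise let $z=T_0/T\le L^3$ and $\ell=T\log(2+z)/\log L$. Then $M\asymp N\ell/L$ and $(\log d)/\lambda\asymp z/\log(2+z)$. Hence $1+\psi(\lambda,\log d)\asymp T/\ell$.

\emph{Second phase.} Take $\ell=X\sqrt{h(X)}\lesssim Q/L^2$. Then $h\asymp h(X)$ and $dTs/(N\ell)\asymp d\ell s/(Qh)\lesssim h^{-2}$. Thus $M\asymp N\ell/h$ and $\lambda\asymp T/\ell\gtrsim\log L$.

\emph{Third phase.} Take $\ell=(Q^2T/(NL))^{1/3}\in[Q/L^2,Q/L]$. Then $ds\asymp L$ and $TL\le N\ell\le TL^3$. Thus $M\asymp\sqrt{N\ell TL}=QT/\ell$, and again $\lambda\asymp T/\ell\gtrsim\log L$.

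\emph{Fourth phase.} Take $\ell=TL/N$ and $y=Q/\ell\le L$. Then $M\gtrsim TL\sqrt{\log(2+y)/\log L}\gtrsim Ty$, so $\ell^*\lesssim\ell$.

Substituting into $\Phi$ gives the four expressions. In the first phase, $\reg^*(T)/T$ crosses $\gamma$ when $\log(T_0/T)\asymp\gamma\log L$, which gives the cold start time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:joint}]
Here $d\asymp N/K$ and $\log d\asymp L$. Take $\ell=F/K$. In the first case $\lambda$ is polynomially small, so $\psi(\lambda,\log d)=O(1)$. In the second, $L^{-2}\lesssim\lambda\lesssim1$, so $\psi(\lambda,\log d)\asymp L/\log L$. In the fourth, $dT\gtrsim K\ell$, so $M\asymp K\ell$ and $\lambda\asymp T/\ell\ge L$.

In the third case, $dT/(K\ell)$ is polynomially small. If $\beta+\tau>\alpha$, then $h\asymp L$, so $M\asymp K\ell/L$ and $\lambda\asymp T/\ell\ge L$. Thus $G(\ell)\asymp T$ in all these cases. If instead $\beta+\tau\le\alpha$, then $G(1)\gtrsim T$. Both $K\ell^*/N$ and $F/N$ are then $o(1)$, and the first term of $\Phi$ absorbs them.
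\end{proof}

\end{document}
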